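\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Wu}{\overline W}
\newcommand{\Wl}{\underline W}

\begin{document}
\title{Stochastic differential games for fully coupled FBSDEs with jumps:\\ uniqueness for Isaacs' equations under a slope condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We study zero-sum games governed by fully coupled forward-backward stochastic differential equations (FBSDEs) with jumps and Lipschitz coefficients. The diffusion coefficient may depend on $(y,z)$ and the jump coefficient on $(y,z,k)$, so that the Isaacs equations are combined with two algebraic equations. We assume that the slopes of the cost functionals lie a priori in a ball, and that on a larger ball the coupling is nondegenerate and the nonlocal operator is monotone. We prove that the lower and upper value functions are deterministic, satisfy the dynamic programming principle, and are the unique viscosity solutions of the Isaacs equations among functions whose slopes stay strictly inside the larger ball. Under Isaacs' condition the game has a value. The assumptions hold on every time interval in the monotone setting of Li and Wei, without their smallness and strict monotonicity conditions. They obtained uniqueness and the value only for diffusion and jump coefficients independent of $(y,z,k)$.

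\medskip
\noindent\textbf{Keywords.} Fully coupled FBSDEs with jumps, stochastic differential game, Isaacs' equation, algebraic equation, dynamic programming principle, viscosity solution, comparison theorem

\section{Introduction}

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}, and their link with integral-partial differential equations to Barles, Buckdahn and Pardoux \cite{BBP}. Fully coupled FBSDEs need not be solvable on a given time interval. Solvability holds under the monotonicity conditions of Hu, Peng \cite{HP} and Peng, Wu \cite{PW}, which Wu \cite{Wu} extended to jumps. It can also be derived from a bound on the slope of the decoupling field; see Delarue \cite{D} and Ma, Wu, Zhang and Zhang \cite{MWZZ}.

When the diffusion coefficient $\sigma$ depends on $z$, the associated PDE is combined with an algebraic equation. For one controller and no jumps, Li, Wei \cite{LW1} and Hu, Ji and Xue \cite{HJX} showed that the value function is a viscosity solution. Uniqueness is harder, because the second order coefficient depends on the unknown function and on its gradient. In \cite{HJX}, where the question is attributed to Peng, uniqueness among Lipschitz functions is proved if $\sigma$ is independent of $(y,z)$. For other $\sigma$ the value function is identified there as the minimal solution in a suitable class, with uniqueness in the uncontrolled case and in the smooth case.

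For zero-sum stochastic differential games, the value was constructed by Fleming and Souganidis \cite{FS}. Buckdahn, Li \cite{BL} and Buckdahn, Hu and Li \cite{BHL} treated decoupled FBSDEs without and with jumps. The recent infinite horizon work of Luo, Wei and Wen \cite{LWW} also concerns decoupled systems. Fully coupled games with jumps were studied by Li and Wei \cite{LW}, which is our starting point; for the Brownian case see also Moon and Ba\c{s}ar \cite{MB}. Theorem 4.1 of \cite{LW} states that the two value functions are viscosity solutions of Isaacs' equations. It concerns a scalar monotone system in which $b,\sigma,h$ are independent of $k$ and $\sigma,h$ have small Lipschitz constants in $z$, with a further strict monotonicity assumption. Uniqueness and the existence of the value are obtained there only when $\sigma,h$ are independent of $(y,z,k)$.

In this paper we remove these restrictions. We consider
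\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_s&=b(s,\Pi_s,K_s,u_s,v_s)ds+\sigma(s,\Pi_s,u_s,v_s)dB_s+\int_Eh(s,\Pi_s,K_s(e),u_s,v_s,e)\tilde\mu(ds,de),\\
dY_s&=-f(s,\Pi_s,K_s,u_s,v_s)ds+Z_sdB_s+\int_EK_s(e)\tilde\mu(ds,de),\\
X_t&=\zeta,\qquad Y_T=\Phi(X_T),
\end{aligned}\right.
\end{equation}
where $\Pi_s=(X_{s-},Y_{s-},Z_s)$, $X$ is $\R^n$-valued and $Y$ is real. The main result is Theorem \ref{main}. Under the Lipschitz condition (H2.1) and the slope condition (H2.2), each value function is deterministic, satisfies the dynamic programming principle (DPP), and is the unique viscosity solution of its Isaacs equation in a class of Lipschitz functions determined by (H2.2). The gap between the two values is at most a constant times the gap between the two Hamiltonians. In particular, Isaacs' condition gives a value. Condition (H2.2) covers the monotone systems of \cite{LW}, with no smallness or strictness and with $h$ depending on $(y,z,k)$. It also covers weakly coupled systems in any dimension (Proposition \ref{suff}).

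There are two main difficulties. First, the state $X$ is not a causal function of the controls, so a player cannot use it to paste strategies. This affects the proof of the DPP in \cite{LW}; see Remark \ref{gap}. We let the players follow a forward equation built from a test function, and we compare it with the true state through a one-sided estimate (Lemma \ref{one}). Second, the usual doubling of variables produces a term $|w_1-w_2|^2/\varepsilon$ when $\sigma$ or $h$ depends on $y$. We maximize a quotient which makes $\varepsilon$ comparable to $w_1-w_2$, and we estimate the implicitly defined jumps on the same scale (Theorem \ref{comp}).

Several tools are borrowed. Control with a guide is due to Krasovskii and Subbotin \cite{KS}, and dynamic programming with test functions to Bouchard and Touzi \cite{BT}. Strategies built from smooth functions appear for stochastic target games in \cite{BN,BaL}, where the DPP is also obtained afterwards. The quadratic form in Lemma \ref{one} is a variant of Yong's bridges \cite{Y}, and Lemma \ref{shear} is modelled on Minty's correspondence between monotone and nonexpansive maps. Lemma \ref{ishii} adapts the nonlocal Jensen--Ishii lemma of Barles and Imbert \cite{BI}. For jumps depending on $x$ and on the gradient, see Arisawa \cite{A}.

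Section 2 contains the assumptions and the results on FBSDEs. Section 3 introduces the game and states a DPP along guides. The viscosity inequalities are proved in Section 4, and the comparison theorem and the main theorem in Section 5. The Appendix proves the DPP along guides.

\section{Preliminaries}

Let $(\Omega,\F,(\F_t)_{0\le t\le T},P)$ satisfy the usual conditions. It carries a $d$-dimensional Brownian motion $B$ and a Poisson random measure $\mu$ with compensator $ds\,\lambda(de)$, where $\lambda$ is $\sigma$-finite on $E=\R^l\setminus\{0\}$. We assume that $B$ and the compensated measure $\tilde\mu$ have the martingale representation property. The Wiener--Poisson space of \cite{LW} is an example.

We write $\E_t=\E[\,\cdot\,|\F_t]$, $L^q_\lambda=L^q(E,\lambda)$, and $\|\cdot\|$ for the norm of $L^2_\lambda$. Matrices carry the Euclidean norm. Slopes $p\in\R^n$ are row vectors, so that $pb,ph\in\R$ and $p\sigma\in\R^d$. Solutions always have $(X,Y)$ c\`adl\`ag and adapted, $(Z,K)$ predictable, and
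$\E[\sup_s(|X_s|^2+|Y_s|^2)+\int(|Z_s|^2+\|K_s\|^2)ds]<\infty$.
Controls are predictable processes with values in compact metric spaces $U$ and $V$.

\subsection{The assumptions}

The coefficients $b,\sigma,h,f$ are deterministic and measurable, with values in $\R^n,\R^{n\times d},\R^n,\R$. The argument $k$ belongs to $L^2_\lambda$ in $b$ and $f$, and is real in $h$. For $k\in L^2_\lambda$, $h$ denotes the function $e\mapsto h(t,x,y,z,k(e),u,v,e)$. A hat denotes the difference between two arguments $(x,y,z,k)$, or between the corresponding values of a coefficient at the same $(t,u,v)$.

\begin{description}
\item[(H2.1)] The coefficients are continuous in $(t,u,v)$. The functions $b,\sigma,f,\Phi$ are uniformly Lipschitz in $(x,y,z,k)$. For some $C$ and some nonnegative bounded $\rho\in L^2_\lambda$,
\[
|\hat h|\le\rho(e)(|\hat x|+|\hat y|+|\hat z|)+C|\hat k|,\qquad |h(t,0,0,0,0,u,v,e)|\le\rho(e).
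\]
\item[(H2.2)] There are $c\in\R^n$ and $0<r<R$ with the following properties.

(i) If $\hat x=0$ and $\hat y=0$, then
$R^2(|\hat\sigma|^2+\|\hat h\|^2)\le|\hat z-c\hat\sigma|^2+\|\hat k-c\hat h\|^2$.

(ii) Let $|p-c|\le R$. The real function $k\mapsto k-ph(t,x,y,z,k,u,v,e)$ is nondecreasing. If $(\hat x,\hat y,\hat z)=0$ and $0\le\hat k\in L^1_\lambda\cap L^2_\lambda$, then
\begin{equation}\label{ell}
\hat f+p\hat b+\int_E(\hat k-p\hat h)d\lambda\ge0.
\end{equation}

(iii) For all $t\in[0,T]$ and all controls, any two solutions of \eqref{sys} with these controls and arbitrary initial values satisfy $|\hat Y_t-c\hat X_t|\le r|\hat X_t|$ a.s.
\end{description}

For $c=0$, (i) says that $(\sigma,h)$ is $1/R$-Lipschitz in $(z,k)$. Condition (ii) is the monotonicity of the nonlocal operator; \eqref{ell} cannot be dropped (Remark \ref{sharp}). Condition (iii) is an a priori estimate and does not presuppose existence. We freely modify $h$ on a $\lambda$-null set.

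\begin{proposition}\label{suff}
Assume {\rm(H2.1)}, and let $b$ be independent of $k$ and $f$ nondecreasing in $k$. Then {\rm(H2.2)} holds in each of the following cases.

{\rm(a)} $n=1$, $\Phi$ is nondecreasing, and for all pairs of arguments
\begin{equation}\label{mon}
-\hat f\hat x+\hat b\hat y+\hat\sigma\cdot\hat z+\int_E\hat h\hat k\,d\lambda\le0.
\end{equation}
Here one can take $c=r=L/2$ for every sufficiently large $L$.

{\rm(b)} The Lipschitz constants in $(y,z,k)$ of $b$, $\sigma$ and the $L^2_\lambda$-valued map $h$ are sufficiently small, in terms of $T$ and the other Lipschitz constants.
\end{proposition}

\begin{proof}
(a) By It\^o's formula and \eqref{mon}, $\hat X\hat Y$ is a supermartingale. Its terminal value is nonnegative, so $\hat X\hat Y\ge0$. The drift of $\hat Y^2$ is $-2\hat Y\hat f+|\hat Z|^2+\|\hat K\|^2\ge-C_0(\hat Y^2+\hat X\hat Y)$. Also $\hat Y_T^2\le L_\Phi\hat X_T\hat Y_T$, where $L_\Phi$ is the Lipschitz constant of $\Phi$. For $L>e^{C_0T}(L_\Phi+C_0T)$ we obtain
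\[
\hat Y_t^2\le e^{C_0T}\E_t\Big[\hat Y_T^2+C_0\int_t^T\hat X_s\hat Y_sds\Big]\le L\hat X_t\hat Y_t .
\]
This is (iii) with $c=r=L/2$.

Let $\ell>0$ be a Lipschitz constant both of $(z,k)\mapsto(\sigma,h)$ and of $h$ in its real argument $k$. Put $R=(c^2+\ell^{-2})^{1/2}$. If $\hat x=\hat y=0$, then \eqref{mon} shows that the right side in (i) is at least $|\hat z|^2+\|\hat k\|^2+c^2(|\hat\sigma|^2+\|\hat h\|^2)$. This gives (i).

Apply \eqref{mon} with $(\hat x,\hat y,\hat z)=0$ and with both arguments $k$ multiples of the indicator of a set of finite measure. It follows that $h$ is nonincreasing in $k$ outside a $\lambda$-null set. By continuity and separability this set can be chosen independent of the other variables. Hence $k-ph$ is nondecreasing for $p\ge-1/\ell$. Since $c-R\ge-1/\ell$, (ii) follows.

(b) Let $\varepsilon$ bound the constants in question, and put $N=\E_t\int_t^T(\hat Y^2+|\hat Z|^2+\|\hat K\|^2)ds$. The standard SDE and BSDE estimates give, with $C$ independent of $\varepsilon$,
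\[
\E_t\sup_s|\hat X_s|^2\le C(|\hat X_t|^2+\varepsilon^2N),\qquad \hat Y_t^2+N\le C\,\E_t\sup_s|\hat X_s|^2 .
\]
For $\varepsilon\le1/(4C)$ we get (i) and (iii) with $c=0$, $r=C$, $R=2C$. Testing with indicators shows that $h$ is $\varepsilon$-Lipschitz in its real argument $k$, and (ii) follows.
\end{proof}

\begin{remark}
The assumptions of \cite[Theorem 4.1]{LW} imply case (a), after replacing $x$ by $-x$ if the constant $G$ there is negative. Dependence of $h$ on $k$ matters here. If $b$ and $h$ are independent of $k$, then \eqref{mon} with $\hat x=0$ is affine in $\hat k$, which forces $\hat h=0$. So in the monotone setting of \cite{LW} the jump coefficient cannot actually depend on $(y,z)$.
\end{remark}

\begin{lemma}\label{shear}
Under {\rm(H2.1)} and {\rm(H2.2)}, the substitution
\begin{equation}\label{sub}
\tilde y=y-cx,\qquad\tilde z=z-c\sigma,\qquad\tilde k=k-ch
\end{equation}
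is invertible. It turns \eqref{sys} into a system of the same form, with coefficients $b,\sigma,h,f+cb$ and terminal function $\Phi(x)-cx$. The new system satisfies {\rm(H2.1)} and {\rm(H2.2)} with $c=0$ and the same $r,R$.
\end{lemma}

\begin{proof}
If only the real argument $k$ varies and $\hat k>0$, then (ii) gives $\hat k-c\hat h\ge R|\hat h|$. Hence $\hat k\le(1+|c|/R)(\hat k-c\hat h)$, and $k\mapsto\tilde k$ is an increasing, uniformly bi-Lipschitz bijection of $\R$.

Fix $(t,x,y,u,v)$ and two values of $z$. For each of them choose $k(\cdot)$ with $\tilde k=0$; this function is $O(\rho)$. Then (i) gives $R|\hat\sigma|\le|\hat z-c\hat\sigma|$, so $|\hat z|\le(1+|c|/R)|\hat z-c\hat\sigma|$. Thus $z\mapsto\tilde z$ is uniformly bi-Lipschitz. Its range is closed, and open by invariance of domain, so it is onto.

By these bounds and (H2.1), the inverse $z$ is Lipschitz in $(x,\tilde y,\tilde z)$. The inverse $k$ is Lipschitz in $\tilde k$, $C\rho$-Lipschitz in $(x,\tilde y,\tilde z)$, and bounded by $C\rho$ at the origin. Both are continuous in $(t,u,v)$, the latter also in $L^2_\lambda$ by dominated convergence. This gives (H2.1). Conditions (i) and (iii) transform directly. So does (ii), because $f+pb=(f+cb)+(p-c)b$ and $k-ph=\tilde k-(p-c)h$.
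\end{proof}

From now on (H2.1) and (H2.2) are in force. \emph{In the rest of this section and in all later proofs we take $c=0$.} Then $(\sigma,h)$ is $1/R$-Lipschitz in $(z,k)$, and by (ii) $h$ is $1/R$-Lipschitz in its real argument $k$.

\subsection{Fully coupled FBSDEs with jumps}

Let $g$ be a square integrable progressive process. A \emph{$g$-solution} is a quadruple which satisfies the two differential equations in \eqref{sys} with $f+g_s$ in place of $f$. No boundary condition is imposed. Put $r_1=(r+R)/2$.

\begin{lemma}\label{one}
There are $\delta_0,C>0$ with the following property. Let $0<\delta=\tau-t\le\delta_0$, and take a $g$-solution and a $g'$-solution on $[t,\tau]$ with the same controls. If $\hat Y_\tau\le r|\hat X_\tau|+\xi$, where $0\le\xi\in L^2$, then
\[
(\hat Y_t^+)^2\le r_1^2|\hat X_t|^2+C\,\E_t\Big[\xi^2+\delta\int_t^\tau(\hat g_s^+)^2ds\Big],\qquad \hat g=g-g'.
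\]
\end{lemma}

\begin{proof}
(1) Choose $\eta>0$ with $(1+\eta)^2r^2<r_1^2-\eta$, and set
\[
Q_s(x,y)=a_sy^2-m_s|x|^2,\qquad a_s=1+\eta\frac{s-t}\delta,\qquad m_s=r_1^2-\eta\frac{s-t}\delta .
\]
For an arbitrary pair of arguments put $\omega=(\hat x,\hat y)$, $\nu^2=|\hat z|^2+\|\hat k\|^2$ and
\[
D=\partial_sQ_s(\omega)+\nabla Q_s(\omega)\cdot(\hat b,-\hat f)+a_s|\hat z|^2-m_s|\hat\sigma|^2+\int_EQ_s(\hat h,\hat k)d\lambda .
\]
Since $r_1<R$, for small $\delta_0$ we have
\begin{equation}\label{D}
D\ge\frac\eta\delta|\omega|^2-C|\omega|(|\omega|+\nu)+\nu^2-r_1^2\Big(\frac\nu R+C|\omega|\Big)^2\ge\frac{\eta}{2\delta}|\omega|^2 .
\end{equation}

(2) Let $\psi\in C^2(\R)$ be convex and zero on $(-\infty,\varepsilon]$, with $0\le\psi'\le1$ and $\psi(q)\ge q-2\varepsilon$. The function $F(s,x,y)=\psi(Q_s(x,y))\mathbf 1_{\{y>0\}}$ is $C^2$, because it vanishes near $\{y=0\}$. Let $\mathcal D$ be the drift of $F(s,\hat X_s,\hat Y_s)$ in It\^o's formula. We claim that
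\begin{equation}\label{drift}
\mathcal D\ge-C\delta(\hat g^+)^2 .
\end{equation}
If $\hat y\le0$ or $Q_s(\omega)\le\varepsilon$, then $F$ and its derivatives vanish at $(s,\omega)$. Only a nonnegative jump integral remains, so $\mathcal D\ge0$.

Otherwise $p=m_s\hat x^\top/(a_s\hat y)$ satisfies $|p|^2<m_s/a_s\le R^2$, and $\nabla Q_s(\omega)=2a_s\hat y(-p,1)$. Let $k,k'$ be the jump components of the two solutions. Put $k^*=\max(k,k'-\hat y)$, and mark by a star the differences in which $k$ is replaced by $k^*$. Since $0\le k^*-k\le\min(|\hat k|,\hat k^2/\hat y)$, we have $k^*-k\in L^1_\lambda\cap L^2_\lambda$. Moreover,
\[
F(s,\omega+(\hat h,\hat k))=\psi\big(Q_s(\omega+(\hat h^*,\hat k^*))\big).
\]
Indeed, $k^*=k$ where $\hat y+\hat k>0$, and both sides vanish elsewhere. Write $\psi'$ for $\psi'(Q_s(\omega))$ and drop the nonnegative term containing $\psi''$. We get
\begin{align*}
\mathcal D\ge{}&\psi'\big[\partial_sQ_s(\omega)+a_s|\hat z|^2-m_s|\hat\sigma|^2-2a_s\hat y(\hat f+p\hat b+\hat g)\big]\\
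&+\int_E\big[\psi(Q_s(\omega+(\hat h^*,\hat k^*)))-\psi(Q_s(\omega))-2\psi'a_s\hat y(\hat k-p\hat h)\big]d\lambda .
\end{align*}
By \eqref{ell}, the right side does not increase when $\hat f,\hat b,\hat k,\hat h$ are replaced by their starred versions. After this replacement the integrand is at least $\psi'Q_s(\hat h^*,\hat k^*)$, by convexity. Applying \eqref{D} to the starred pair, we obtain
$\mathcal D\ge\psi'\,(\eta\hat y^2/(2\delta)-2a_s\hat y\hat g^+)$. This proves \eqref{drift}.

(3) Hence $F(s,\hat X_s,\hat Y_s)+C\delta\int_t^s(\hat g^+)^2$ is a local submartingale. Its supremum is integrable, so it is a submartingale. By the choice of $\eta$ and the inequality
$(\hat Y_\tau^+)^2\le(1+\eta)r^2|\hat X_\tau|^2+(1+\eta^{-1})\xi^2$,
we have $F(\tau,\hat X_\tau,\hat Y_\tau)\le C\xi^2$. Take conditional expectations and let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{exist}
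After decreasing $\delta_0$, the following statements hold for all controls and all $\zeta\in L^2(\F_t;\R^n)$.

{\rm(i)} Let $0<\tau-t\le\delta_0$. Let $\Psi$ be an $\F_\tau$-measurable random function which is $r$-Lipschitz, with $\Psi(0)\in L^2$. Then the system on $[t,\tau]$ with $X_t=\zeta$ and $Y_\tau=\Psi(X_\tau)$ has a unique solution.

{\rm(ii)} System \eqref{sys} has a unique solution on $[t,T]$. It satisfies $|Y_t|\le C+r|\zeta|$, with $C$ independent of $t$, $\zeta$ and the controls.
\end{lemma}

\begin{proof}
(i) Put $\delta=\tau-t$, and equip predictable triples $(Y,Z,K)$ with the norm given by $N^2=\E\int_t^\tau(\delta^{-1/2}Y^2+|Z|^2+\|K\|^2)ds$. Given a triple, solve the forward equation for $X$. Then define a new triple by martingale representation, with terminal value $\Psi(X_\tau)$ and with $f$ evaluated at $X$ and the old triple. For two inputs at distance $N$, the It\^o isometry gives
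\[
\sup_s\|\hat X_s\|_{L^2(P)}\le(R^{-1}+C\delta^{1/4})N,\qquad
A:=\Big\||\hat\Psi|+\int_t^\tau|\hat f|ds\Big\|_{L^2(P)}\le(r/R+C\delta^{1/4})N .
\]
The outputs are at distance at most $(1+\delta^{1/2})^{1/2}A$. The map is therefore a contraction for small $\delta$.

(ii) We proceed backwards in steps of length at most $\delta_0$, as in \cite{D}. Suppose the assertion holds at time $\tau$. By (H2.2)(iii), the values $Y_\tau$ of the solutions started at time $\tau$ from rational points extend to an $r$-Lipschitz random function $\Psi$. By the same condition, every solution on $[\tau,T]$ satisfies $Y_\tau=\Psi(X_\tau)$. Part (i) now gives existence and uniqueness on $[t,T]$.

For the bound it suffices to take $\zeta=0$. Let $X'$ solve the forward equation with $X'_t=0$ and $(y,z,k)=0$. Then $(X',0,0,0)$ is a $g'$-solution with $g'_s=-f(s,X'_s,0,0,0,u_s,v_s)$. Apply Lemma \ref{one} in both directions with $\xi=|\Psi(0)|+r|X'_\tau|$. This gives $Y_t^2\le C(1+\E_t\Psi(0)^2)$ and completes the induction.
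\end{proof}

\section{A DPP along guides for the stochastic differential game}

Let $\mathcal U_{t,\tau}$ and $\mathcal V_{t,\tau}$ be the sets of controls on $[t,\tau]$, identified when they agree $ds\,dP$-a.e. We use the strategies of \cite{BL,LW}.

\begin{definition}
A map $\beta:\mathcal U_{t,\tau}\to\mathcal V_{t,\tau}$ belongs to $\mathcal B_{t,\tau}$ if, for every stopping time $S$ with values in $[t,\tau]$, the equality $u=u'$ on $[\![t,S]\!]$ implies $\beta(u)=\beta(u')$ on $[\![t,S]\!]$. The set $\mathcal A_{t,\tau}$ of strategies $\alpha:\mathcal V_{t,\tau}\to\mathcal U_{t,\tau}$ is defined symmetrically.
\end{definition}

Let $J(t,x;u,v)$ be the value $Y_t$ in \eqref{sys} for $\zeta=x$. The lower and upper value functions are
\[
W^-(t,x)=\essinf_{\beta\in\mathcal B_{t,T}}\esssup_{u\in\mathcal U_{t,T}}J(t,x;u,\beta(u)),\qquad
W^+(t,x)=\esssup_{\alpha\in\mathcal A_{t,T}}\essinf_{v\in\mathcal V_{t,T}}J(t,x;\alpha(v),v).
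\]
Changing the sign of $(Y,Z,K)$ and exchanging the players preserves the assumptions and turns $-W^+$ into a lower value. So it suffices to study $W^-$.

At this stage $W^-(t,x)$ is a bounded random variable. Let $\Wu(t,x)$ be the least constant and $\Wl(t,x)$ the greatest constant such that $\Wl(t,x)\le W^-(t,x)\le\Wu(t,x)$ a.s.

Let $\mathcal L$ be the set of functions $w$ on $[0,T]\times\R^n$ such that $w(\cdot,0)$ is bounded and, for some $r'<R$,
\[
|w(t,x)-w(t,x')-c(x-x')|\le r'|x-x'|\quad\text{for all }t,x,x'.
\]
By (H2.2)(iii) and Lemma \ref{exist}, $\Wu$ and $\Wl$ belong to $\mathcal L$ with $r'=r$. Both equal $\Phi$ at time $T$. The set $\mathcal T$ of test functions consists of the $C^2$ functions in $\mathcal L$ with bounded first and second derivatives.

For $\varphi\in\mathcal T$ and given $(t,x,u,v)$, put $y=\varphi(t,x)$ and $p=D\varphi(t,x)$. Consider the algebraic equations
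\begin{equation}\label{alg}
z=p\sigma(t,x,y,z,u,v),\qquad k(e)=\varphi\big(t,x+h(t,x,y,z,k(e),u,v,e)\big)-y .
\end{equation}
For $c=0$ both right sides are contractions with constant $r'/R$, so there is a unique solution $(z^\varphi,k^\varphi)$. With all coefficients evaluated at this solution, define
\begin{equation}\label{ham}
H^{u,v}[\varphi](t,x)=\frac12\tr(\sigma\sigma^\top D^2\varphi)+pb+f+\int_E(k^\varphi-ph)d\lambda,\qquad
L^{u,v}[\varphi]=\partial_t\varphi+H^{u,v}[\varphi].
\end{equation}
Equations \eqref{alg} and \eqref{ham} are invariant under \eqref{sub} if $\varphi$ is replaced by $\varphi-cx$, and the value functions become $W^\pm-cx$. So these definitions make sense for every $c$, and taking $c=0$ loses nothing.

\begin{lemma}\label{guide}
Let $\varphi\in\mathcal T$.

{\rm(i)} $L^{u,v}[\varphi+a](t,x)$ is continuous in $(a,t,x,u,v)$, where $a\in\R$, and $|L^{u,v}[\varphi]|\le C(1+|x|^2)$.

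{\rm(ii)} Insert $(\varphi,z^\varphi,k^\varphi)$, evaluated at $(s,X_{s-},u_s,v_s)$, for $(y,z,k)$ in the forward equation. The resulting SDE has a unique solution $X^\varphi$ with $X^\varphi_t=x$, and
\begin{equation}\label{mom}
\E_t\sup_{t\le s\le\tau}|X^\varphi_s-x|^q\le C(\tau-t)(1+|x|^q),\qquad q=2,4 .
\end{equation}
The process $(X^\varphi,\varphi,z^\varphi,k^\varphi)$ is a $g$-solution with $g_s=-L^{u_s,v_s}[\varphi](s,X^\varphi_s)$.
\end{lemma}

\begin{proof}
The fixed points depend continuously on the parameters, and
\begin{equation}\label{growth}
|z^\varphi|+|\sigma|\le C(1+|x|+|y|),\qquad|k^\varphi|+|h|\le C\rho\,(1+|x|+|y|),
\end{equation}
where $C$ depends on $\varphi$ only through $r'$. Since $|k^\varphi-ph|\le C|h|^2$, (i) follows by dominated convergence.

For two points $x,x'$ in a bounded set, the first equation in \eqref{alg} gives $|\hat z|\le C|\hat x|+(r'/R)|\hat z|$. The function $x\mapsto\varphi(t,x+\xi)-\varphi(t,x)$ is $C|\xi|$-Lipschitz. Hence the second equation gives $|\hat k|\le C\rho|\hat x|+(r'/R)|\hat k|$. The SDE thus has locally Lipschitz coefficients of linear growth. Since $\rho\in L^2_\lambda\cap L^4_\lambda$, \eqref{mom} is the standard moment estimate. The last assertion is It\^o's formula.
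\end{proof}

We call $X^\varphi$ the \emph{guide}. It solves a forward equation, so it depends causally on the controls. For controls $(u,v)$ on $[t,\tau]$ write $\delta=\tau-t$ and $L_s=L^{u_s,v_s}[\varphi](s,X^\varphi_s)$. Put
\begin{align*}
\mathcal E^+(u,v)&=\Big(\E_t\Big[\big((\Wu-\varphi)^+(\tau,X^\varphi_\tau)\big)^2+\delta\int_t^\tau(L_s^+)^2ds\Big]\Big)^{1/2},\\
\mathcal E^-(u,v)&=\Big(\E_t\Big[\big((\varphi-\Wl)^+(\tau,X^\varphi_\tau)\big)^2+\delta\int_t^\tau(L_s^-)^2ds\Big]\Big)^{1/2}.
\end{align*}

\begin{theorem}\label{wdpp}
Let $0<\tau-t\le\delta_0$, $\varphi\in\mathcal T$ and $u_0\in U$, and let $\gamma:U\to V$ be Borel. Then, with $C$ depending only on the data,
\[
-C\esssup_{v\in\mathcal V_{t,\tau}}\mathcal E^-(u_0,v)\le W^-(t,x)-\varphi(t,x)\le C\esssup_{u\in\mathcal U_{t,\tau}}\mathcal E^+(u,\gamma(u))\quad\text{a.s.}
\]
\end{theorem}

We postpone the proof to the Appendix. As a first application, take for $\varphi$ the constants $\Wu(\tau,x)$ and $\Wl(\tau,x)$, with $c=0$. They are $O(1+|x|)$, and $z^\varphi=0$, $k^\varphi=0$, $L^{u,v}[\varphi]=f$. The Lipschitz property and the second moment estimate for the guide give
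\begin{equation}\label{time}
\Wl(\tau,x)-C(1+|x|)\delta^{1/2}\le\Wl(t,x)\le\Wu(t,x)\le\Wu(\tau,x)+C(1+|x|)\delta^{1/2}.
\end{equation}

\begin{remark}\label{gap}
In the Appendix of \cite{LW} (arXiv version), strategies are pasted according to the state at time $\tau$ of a coupled system on $[t,\tau]$. Nonanticipativity is deduced from the claim that two controls which agree on $[\![t,S]\!]$ give the same state on $\{S>\tau\}$. This claim can fail.

Take $b=-y$, $\sigma=h=0$, $f=x+u$, $U=[0,1]$ and $Y_\tau=X_\tau+a$ with a constant $a$. Then $Y=X+q$ and $dX=-(X+q)ds$, where
$q_s=ae^{s-\tau}+\E_s\int_s^\tau e^{s-s'}u_{s'}ds'$.
Let $t<t'<\tau<T$ and $A=\{B^1_{t'}>B^1_t\}$. Put $S=T$ on $A$ and $S=t'$ on $A^c$. The controls $u=0$ and $u'=\mathbf 1_{A^c}\mathbf 1_{(t',T]}$ agree on $[\![t,S]\!]$. But $q'\ge q$, with strict inequality before $t'$. Hence $X'_\tau<X_\tau$ a.s., also on $A=\{S>\tau\}$.
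\end{remark}

\section{Viscosity solutions of Isaacs' equations with two algebraic equations}

Put $H^-=\sup_{u\in U}\inf_{v\in V}H^{u,v}$ and $H^+=\inf_{v\in V}\sup_{u\in U}H^{u,v}$. The lower and upper Isaacs equations are
\begin{equation}\label{pde}
\partial_tw+H^\pm[w]=0\quad\text{on }(0,T)\times\R^n .
\end{equation}
For the coefficients of \cite{LW}, the second equation in \eqref{alg} is explicit, and \eqref{pde} reduces to the equations of that paper.

\begin{definition}\label{visc}
A function $\varphi$ \emph{touches $w$ from above} at $(t,x)$ if $\varphi(t,x)=w(t,x)$ and $\varphi\ge w$ on $I\times\R^n$ for a neighbourhood $I$ of $t$. An upper semicontinuous $w\in\mathcal L$ is a \emph{viscosity subsolution} of \eqref{pde} if $(\partial_t\varphi+H^\pm[\varphi])(t,x)\ge0$ whenever $0<t<T$ and $\varphi\in\mathcal T$ touches $w$ from above at $(t,x)$. It is an \emph{$\varepsilon$-subsolution} if this holds with $-\varepsilon$ in place of $0$. \emph{Supersolutions} are lower semicontinuous and are defined with the inequalities reversed. A \emph{viscosity solution} is both a subsolution and a supersolution.
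\end{definition}

When $\sigma$ depends on $z$, only nondecreasing test functions are used in \cite{LW}. In case (a) of Proposition \ref{suff}, each of these belongs to $\mathcal T$ once $L$ is large, but $\mathcal T$ also allows slightly negative slopes. Our uniqueness statements refer to Definition \ref{visc}.

Let $\Wu^*$ be the upper semicontinuous envelope of $\Wu$, and $\Wl_*$ the lower semicontinuous envelope of $\Wl$. Both belong to $\mathcal L$. By the Lipschitz property, they can be computed by varying $t$ alone.

\begin{theorem}\label{ex}
$\Wu^*$ is a viscosity subsolution and $\Wl_*$ is a viscosity supersolution of the lower equation \eqref{pde}. Both equal $\Phi$ at time $T$.
\end{theorem}

\begin{proof}
The terminal values follow from \eqref{time} with $\tau=T$.

(1) Let $\varphi\in\mathcal T$ touch $\Wu^*$ from above at $(t_0,x_0)$, and suppose that $\sup_u\inf_vL^{u,v}[\varphi](t_0,x_0)<0$. By continuity and compactness there are $\theta>0$ and a finitely valued Borel map $\gamma$ such that $L^{u,\gamma(u)}[\varphi](t_0,x_0)\le-2\theta$ for all $u$.

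For small $\delta$ put $\tau=t_0+\delta$ and $\varphi_\delta(s,x)=\varphi(s,x)+\theta(s-\tau)$. Then $\varphi_\delta(\tau,\cdot)\ge\Wu(\tau,\cdot)$. By Lemma \ref{guide}(i), $L^{u,\gamma(u)}[\varphi_\delta](s,x)\le0$ for all $u$, for $|s-t_0|\le\delta$, and for $x$ in a neighbourhood of $x_0$ independent of $\delta$. The quadratic growth bound therefore gives
\[
\big(L^{u,\gamma(u)}[\varphi_\delta](s,x)\big)^+\le C|x-x_0|^2\qquad(|s-t_0|\le\delta,\ x\in\R^n).
\]
This constant and the one in \eqref{mom} are independent of $\delta$. Choose $t_j\to t_0$ with $\Wu(t_j,x_0)\to\varphi(t_0,x_0)$. Theorem \ref{wdpp} on $[t_j,\tau]$ and \eqref{mom} with $q=4$ yield
\[
\Wu(t_j,x_0)\le\varphi(t_j,x_0)-\theta(\tau-t_j)+C(\tau-t_j)^{3/2}.
\]
In the limit we get $\theta\delta\le C\delta^{3/2}$, which is false for small $\delta$.

(2) Let $\varphi\in\mathcal T$ touch $\Wl_*$ from below at $(t_0,x_0)$, and suppose that $\sup_u\inf_vL^{u,v}[\varphi](t_0,x_0)>0$. There are $u_0$ and $\theta>0$ with $L^{u_0,v}[\varphi](t_0,x_0)\ge2\theta$ for all $v$. For $\varphi_\delta=\varphi-\theta(s-\tau)$ we obtain, as in (1), $(L^{u_0,v}[\varphi_\delta])^-\le C|x-x_0|^2$. Choose $t_j\to t_0$ with $\Wl(t_j,x_0)\to\varphi(t_0,x_0)$. The first inequality of Theorem \ref{wdpp} gives
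\[
\Wl(t_j,x_0)\ge\varphi(t_j,x_0)+\theta(\tau-t_j)-C(\tau-t_j)^{3/2},
\]
and we reach the same contradiction.
\end{proof}

\section{Viscosity solutions of Isaacs' equations: uniqueness and the value of the game}

We need two lemmas. The first produces test functions with admissible slopes.

\begin{lemma}\label{test}
Let $c=0$, let $w\in\mathcal L$ be upper semicontinuous and $r'$-Lipschitz in space, and let $r'<r''<R$. Suppose that a polynomial $P$ satisfies $P\ge w$ near $(t,x)\in(0,T)\times\R^n$, with equality at $(t,x)$. For each $\varepsilon\in(0,1)$ there is $\varphi\in\mathcal T$ with $|D\varphi|\le r''$ which touches $w$ from above at $(t,x)$, equals $P$ near $(t,x)$, and satisfies
\begin{align*}
\varphi(t,x+\xi)&\le w(t,x+\xi)+\varepsilon&&\text{for }|\xi|\le1/\varepsilon,\\
\varphi(t,x+\xi)&\le\max(P,w)(t,x+\xi)+|\xi|^2&&\text{for }|\xi|\le1 .
\end{align*}
\end{lemma}

\begin{proof}
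We may take $x=0$. Fix $r'<r_2<r_3<r''$. Since $|DP(t,0)|\le r'$, there is a closed cylinder $I\times\{|\xi|\le\varrho\}$ around $(t,0)$ on which $P\ge w$ and $|DP|\le r_2$. Put
\[
\Gamma(s,\xi)=P(s,0)+r_3|\xi|-(r_3-r_2)\varrho .
\]
For $s\in I$ we have $\Gamma\ge P$ on $|\xi|=\varrho$ and $\Gamma\ge w$ on $|\xi|\ge\varrho$. Also $\Gamma\le P$ for $|\xi|\le\varrho_1:=\varrho(r_3-r_2)/(r_3+r_2)$. Let $\psi=\max(P,\Gamma)$ for $|\xi|\le\varrho$, and $\psi=\Gamma$ elsewhere. Next put
\[
m(\xi)=\max\big(w(t,\xi),\,r_3|\xi|-N\big)+\tfrac12\min(\varepsilon,\varrho_1^2),
\]
with $N$ so large that the first entry is the maximum for $|\xi|\le1/\varepsilon$. Then $m\ge w(s,\cdot)$ for $s$ near $t$. For large $|\xi|$ this follows from $r_3>r'$, and on a compact set from upper semicontinuity.

The function $\varphi^0=\min(\psi,m)$ is Lipschitz on $I\times\R^n$ and $r_3$-Lipschitz in space. It touches $w$ from above and equals $P$ near $(t,0)$. It satisfies the two required inequalities with $\varepsilon/2$ and $|\xi|^2/2$. Extend it outside $I$ as a constant in time.

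Mollifying and adding small constants, we obtain smooth functions $\varphi^j\ge\varphi^0$ which have bounded derivatives, satisfy $|D\varphi^j|\le r_3$, and converge uniformly to $\varphi^0$. Let $0\le\chi\le1$ be a smooth cutoff, equal to $1$ near $(t,0)$ and compactly supported in the interior of $\{\varphi^0=P\}$. For large $j$, the function $\chi\varphi^0+(1-\chi)\varphi^j$ has all the required properties.
\end{proof}

\begin{lemma}\label{ishii}
Let $c=0$. Let $w_1$ be an $\varepsilon$-subsolution and $w_2$ a supersolution of the same equation \eqref{pde}, both $r'$-Lipschitz in space with $r'<R$. Let $G$ be smooth and
\[
w_1(t,x)-w_2(t,x')\le G(t,x,x')\quad\text{on }(0,T]\times\R^{2n},
\]
with equality at $\theta_0=(t_0,x_1,x_2)$, where $t_0<T$. Put $y_i=w_i(t_0,x_i)$, $p_1=D_xG(\theta_0)$ and $p_2=-D_{x'}G(\theta_0)$. Then $|p_i|\le r'$. Moreover, there are $(u,v)\in U\times V$ and $r'$-Lipschitz functions $\omega_1\le w_1(t_0,\cdot)$, $\omega_2\ge w_2(t_0,\cdot)$ with $\omega_i(x_i)=y_i$ and with the following property.

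Let $z_i=p_i\sigma_i$ and $k_i=\omega_i(x_i+h_i)-y_i$, where the index $i$ on a coefficient means evaluation at $(t_0,x_i,y_i,z_i,k_i,u,v)$. Then $q_i:=k_i-p_ih_i\in L^1_\lambda$, and
\begin{equation}\label{ineq}
-\varepsilon\le\partial_tG(\theta_0)+\frac12\tr\big(\Sigma\Sigma^\top D^2_{(x,x')}G(\theta_0)\big)+f_1-f_2+p_1b_1-p_2b_2+\int_E(q_1-q_2)d\lambda,
\end{equation}
where $\Sigma=\binom{\sigma_1}{\sigma_2}$.
\end{lemma}

\begin{proof}
The bound on $p_i$ follows from the Lipschitz property. We use two classical facts. A semiconvex function is twice differentiable a.e. (Alexandrov; \cite[Theorem A.2]{CIL}). Next, suppose that a semiconvex function is larger at the centre of a closed ball than on its boundary. Then, for each $\eta>0$, the points which maximize it over the ball after addition of some linear function of norm at most $\eta$ form a set of positive measure (Jensen \cite{J}; see the proof of \cite[Lemma A.3]{CIL}).

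(1) Define
\[
w_1^j(t,x)=\sup_{s,\xi}\{w_1(s,\xi)-j|t-s|^2-j|x-\xi|^2\},\qquad
w_2^j(t,x)=\inf_{s,\xi}\{w_2(s,\xi)+j|t-s|^2+j|x-\xi|^2\}.
\]
The functions $w_1^j$ and $-w_2^j$ are semiconvex. For bounded $(t,x)\in[0,T]\times\R^n$, the extrema are attained at distance $O(j^{-1/2})$. Let $O\subset(0,T)\times\R^{2n}$ be a closed ball centred at $\theta_0$. For $\theta=(t,x,x')\in O$ put
\[
\psi_j(\theta)=w_1^j(t,x)-w_2^j(t,x')-G(\theta)-|\theta-\theta_0|^4 .
\]
Then $\psi_j(\theta_0)\ge0$. By semicontinuity, $\limsup\psi_j(\theta_j)\le-|\theta-\theta_0|^4$ whenever $\theta_j\to\theta$.

For large $j$ we can therefore choose $\theta_j=(t^j,x_1^j,x_2^j)$ which maximizes over $O$ the sum of $\psi_j$ and a linear function of norm at most $1/j$, and such that $w_i^j$ is twice differentiable at $(t^j,x_i^j)$ for $i=1,2$. Since $\liminf\psi_j(\theta_j)\ge0$, we have $\theta_j\to\theta_0$ and $w_i^j(t^j,x_i^j)\to y_i$. Let $a_i^j,p_i^j,A_i^j$ be the time derivative, the spatial gradient and the spatial Hessian of $w_i^j$ at that point. Maximality gives
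\begin{equation}\label{mat}
a_1^j-a_2^j\to\partial_tG(\theta_0),\qquad p_i^j\to p_i,\qquad
\begin{pmatrix}A_1^j&0\\0&-A_2^j\end{pmatrix}\le D^2_{(x,x')}G(\theta_0)+o(1)I .
\end{equation}

(2) Let $(s_i^j,\xi_i^j)$ attain the extremum defining $w_i^j(t^j,x_i^j)$. Then $(s_i^j,\xi_i^j)\to(t_0,x_i)$ and $w_i(s_i^j,\xi_i^j)\to y_i$. Every increment of $w_1$ from $(s_1^j,\xi_1^j)$ is at most the same increment of $w_1^j$ from $(t^j,x_1^j)$. This has two consequences.

First, $w_1$ is touched from above near $(s_1^j,\xi_1^j)$ by a quadratic polynomial whose derivatives there are $(a_1^j,p_1^j,A_1^j+I/j)$. Second, maximality over $O$ gives
\[
w_1(s_1^j,\xi_1^j+\xi)-w_1(s_1^j,\xi_1^j)-p_1^j\xi\le C|\xi|^2
\]
for $\xi$ in a fixed ball, with $C$ independent of $j$.

Apply Lemma \ref{test}, with a fixed $r''$ and accuracy $1/j$, to obtain a test function $\varphi_1^j$. The matrices $A_1^j$ are bounded above by \eqref{mat}. Hence
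\begin{equation}\label{quad}
\varphi_1^j(s_1^j,\xi_1^j+\xi)-\varphi_1^j(s_1^j,\xi_1^j)-p_1^j\xi\le C|\xi|^2
\end{equation}
in a fixed ball, and then for all $\xi$ by the Lipschitz bound. Symmetrically, we obtain $\varphi_2^j$ touching $w_2$ from below at $(s_2^j,\xi_2^j)$, with the lower bound $-C|\xi|^2$ in place of \eqref{quad}.

Along a subsequence, $w_i(s_i^j,\cdot)$ and $\varphi_i^j(s_i^j,\cdot)$ converge locally uniformly to one and the same $r'$-Lipschitz function $\omega_i$. We have $\omega_i(x_i)=y_i$, and semicontinuity gives the stated inequalities for $\omega_i$.

(3) Subtracting the two viscosity inequalities, we find $(u_j,v_j)$ such that
\[
-\varepsilon\le a_1^j-a_2^j+H^{u_j,v_j}[\varphi_1^j](s_1^j,\xi_1^j)-H^{u_j,v_j}[\varphi_2^j](s_2^j,\xi_2^j).
\]
We may assume that $(u_j,v_j)\to(u,v)$. The equations \eqref{alg} are uniform contractions, so their solutions converge to $z_i$ and, for each $e$, to $k_i(e)$. By \eqref{growth}, the latter convergence also holds in $L^2_\lambda$. Thus the values of $b,\sigma,f$ converge, and \eqref{mat} bounds the second order terms.

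By \eqref{quad} and \eqref{growth}, the integrands in \eqref{ham} are at most $C\rho^2$ for $i=1$ and at least $-C\rho^2$ for $i=2$. Fatou's lemma gives \eqref{ineq}. Since $q_1\le C\rho^2$ and $q_2\ge-C\rho^2$, that inequality also forces $q_1,q_2\in L^1_\lambda$.
\end{proof}

\begin{theorem}[Comparison]\label{comp}
Assume {\rm(H2.1)} and {\rm(H2.2)(i), (ii)}, and let $\varepsilon\ge0$. Let $w_1\in\mathcal L$ be an $\varepsilon$-subsolution and $w_2\in\mathcal L$ a supersolution of the same equation \eqref{pde}. If $w_1(T,\cdot)\le w_2(T,\cdot)+\varepsilon$, then
\[
w_1\le w_2+C\varepsilon\quad\text{on }(0,T]\times\R^n .
\]
The constant depends only on the data, on a common slope bound $r'<R$, and on $\sup_{i,t}|w_i(t,0)|$.
\end{theorem}

\begin{proof}
(1) \emph{The contact point.} For $\Lambda>0$ and $0<\alpha\le1$ put
\[
\chi(t,x)=e^{-\Lambda t}\Big(1+\frac\alpha t\Big)(1+\alpha|x|^2)^2,\qquad
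m=\sup_{t>0,\,x,\,x'}\frac{\big((w_1(t,x)-w_2(t,x'))^+\big)^2-R^2|x-x'|^2}{\chi(t,x)} .
\]
We shall show that $m\le C\varepsilon^2$, for some $\Lambda$ and $C$ independent of $\alpha$. Taking $x=x'$ and letting $\alpha\downarrow0$ then proves the theorem. We may assume that $m>0$. Until step (4), constants are independent of $\Lambda$, $\alpha$ and $\varepsilon$.

We have $w_1(t,x)-w_2(t,x')\le C(1+|x|)+r'|x-x'|$. Where the quotient is positive, it follows that $|x-x'|\le C(1+|x|)$ and that the numerator is at most $C(1+|x|)^2$. By upper semicontinuity and the growth of $\chi$, the supremum is attained at some $(t_0,x_1,x_2)$ with $t_0>0$. Put
\[
a=w_1(t_0,x_1)-w_2(t_0,x_2)>0,\qquad M=(m\chi(t_0,x_1))^{1/2},\qquad N=1+|x_1|,\qquad\kappa=1-r'/R .
\]
Then $a^2=M^2+R^2|\hat x|^2$. The definition of $m$ gives $(w_1-w_2)(t_0,x_1)\le M$, so $a\le M+r'|\hat x|$. Hence
\begin{equation}\label{scale}
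|\hat x|\le a/R,\qquad\kappa a\le M\le a\le CN .
\end{equation}
If $t_0=T$, then $a\le\varepsilon+r'|\hat x|$, so that $a\le\varepsilon/\kappa$. In steps (2) and (3) we assume $t_0<T$.

Since $s\le(a^2+(s^+)^2)/(2a)$ for all real $s$, Lemma \ref{ishii} applies to
\[
G(t,x,x')=\frac{a^2+m\chi(t,x)+R^2|x-x'|^2}{2a}.
\]
We use its notation; note that $\hat y=a$. Put $\pi=m\chi(t_0,\cdot)/(2a)$. Since $\alpha N^2\le2(1+\alpha|x_1|^2)$, for every fixed $C_1$ we have
\begin{equation}\label{pi}
|D\pi|\le Ca/N,\qquad|D^2\pi|\le Ca/N^2\qquad\text{on }\{|x-x_1|\le C_1N\}.
\end{equation}
In particular $|\hat p|=|D\pi(x_1)|\le Ca/N$. From $\partial_t\chi\le-\Lambda\chi$ and \eqref{scale} we also get
\begin{equation}\label{Gt}
\partial_tG(\theta_0)\le-\Lambda\kappa^2a/2 .
\end{equation}

(2) \emph{The diffusion terms.} As in \eqref{growth}, $|z_i|+|\sigma_i|+|b_i|\le CN$ and $|k_i|+|h_i|\le C\rho N$. From $\hat z=p_2\hat\sigma+\hat p\sigma_1$ we obtain $|\hat z|\le(r'/R)|\hat z|+Ca$. Thus $|\hat z|+|\hat\sigma|\le Ca$, and
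\begin{equation}\label{diff}
\tr\big(\Sigma\Sigma^\top D^2_{(x,x')}G(\theta_0)\big)=\frac{R^2}a|\hat\sigma|^2+\tr\big(\sigma_1\sigma_1^\top D^2\pi(x_1)\big)\le Ca .
\end{equation}

(3) \emph{The jump terms.} We have $\omega_1(x)-\omega_2(x')\le G(t_0,x,x')$, with equality at $(x_1,x_2)$. Since $\rho$ is bounded, \eqref{pi} applies on the segment from $x_1$ to $x_1+h_1$. Evaluating at $(x_1+h_1,x_2+h_2)$ gives, for each $e$,
\begin{equation}\label{q}
\hat q\le\frac{R^2}{2a}|\hat h|^2+C\rho^2a .
\end{equation}
Evaluating at $(x_1+h_1,x_2+h_1)$ gives
\[
k_1\le\omega_2(x_2+h_1)-y_2+C\rho a\le k_2+r'|\hat h|+C\rho a .
\]
On the set where $\hat q=\hat k-p_2\hat h-\hat ph_1>0$, we also have $\hat k\ge-r'|\hat h|-C\rho a$. On that set, therefore,
\[
|\hat h|\le C\rho a+|\hat k|/R\le C\rho a+(r'/R)|\hat h|,
\]
so $|\hat h|\le C\rho a$ there. By \eqref{q}, $\hat q^+\le C\rho^2a$ on all of $E$.

On $\{\hat q<0\}$ we have no such bound for $|\hat k|$, and we use \eqref{ell} instead. Define $k^*(e)$ by
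\[
k^*-p_1h^*=\max(q_1,q_2),
\]
where a star on a coefficient means evaluation at $(t_0,x_1,y_1,z_1,k^*,u,v)$. The left side increases in $k^*$ with slope at least $\kappa$. Hence $0\le k^*-k_1\le\hat q^-/\kappa\in L^1_\lambda\cap L^2_\lambda$. Moreover,
\[
k^*-k_2=\hat q^++p_1(h^*-h_2)+\hat ph_2 .
\]
This gives $|k^*-k_2|\le C\rho a+(r'/R)|k^*-k_2|$, and so $\|k^*-k_2\|\le Ca$. By \eqref{ell} and the Lipschitz conditions,
\begin{equation}\label{jump}
f_1-f_2+p_1b_1-p_2b_2+\int_E\hat q\,d\lambda\le f^*-f_2+p_1(b^*-b_2)+\hat pb_2+\int_E\hat q^+d\lambda\le Ca .
\end{equation}

(4) \emph{Conclusion.} Inserting \eqref{Gt}, \eqref{diff} and \eqref{jump} into \eqref{ineq} gives $(\Lambda\kappa^2/2-C)a\le\varepsilon$. Fix $\Lambda$ so that the factor is at least $1$. Whether $t_0<T$ or $t_0=T$, we then have $a\le\varepsilon/\kappa$. Therefore $m\le e^{\Lambda T}M^2\le e^{\Lambda T}\varepsilon^2/\kappa^2$, as required.
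\end{proof}

We can now prove the main theorem. Let $G^{t,x;u,v}_{t,\tau}[\Psi]$ denote the value $Y_t$ of the system on $[t,\tau]$ with $X_t=x$ and $Y_\tau=\Psi(X_\tau)$. This is Peng's backward semigroup in the form used in \cite{LW}.

\begin{theorem}\label{main}
Assume {\rm(H2.1)} and {\rm(H2.2)}.

{\rm(i)} $W^-$ and $W^+$ are deterministic and belong to $\mathcal L$, and
$|W^\pm(t,x)-W^\pm(t',x)|\le C(1+|x|)|t-t'|^{1/2}$.

{\rm(ii)} $W^\pm$ is the unique viscosity solution in $\mathcal L$ of $\partial_tw+H^\pm[w]=0$ with $w(T,\cdot)=\Phi$.

{\rm(iii)} For $0\le t<\tau\le T$ with $\tau-t\le\delta_0$,
\[
W^-(t,x)=\essinf_{\beta\in\mathcal B_{t,\tau}}\esssup_{u\in\mathcal U_{t,\tau}}G^{t,x;u,\beta(u)}_{t,\tau}[W^-(\tau,\cdot)],
\]
and the symmetric identity holds for $W^+$.

{\rm(iv)} $W^-\le W^+$. If $H^+[\varphi]\le H^-[\varphi]+\varepsilon$ for all $\varphi\in\mathcal T$, then $W^+\le W^-+C\varepsilon$. In particular, the game has a value under Isaacs' condition $H^+=H^-$.
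\end{theorem}

\begin{proof}
Theorems \ref{ex} and \ref{comp} give $\Wu^*\le\Wl_*$ for $t>0$. Since $\Wl_*\le\Wl\le\Wu\le\Wu^*$, these four functions coincide for $t>0$. Now \eqref{time} with $t=0$ and $\tau\downarrow0$ gives $\Wl(0,\cdot)=\Wu(0,\cdot)$. So $W^-$ is deterministic, and \eqref{time} gives its H\"older continuity. By Theorem \ref{ex} it is a viscosity solution. Uniqueness follows from Theorem \ref{comp} and continuity at $t=0$. By symmetry, (i) and (ii) also hold for $W^+$.

For (iii), consider the game on $[t,\tau]$ with the $r$-Lipschitz terminal function $W^-(\tau,\cdot)$. Lemma \ref{one}, applied in both directions, shows that it satisfies (H2.2) with $r_1$ in place of $r$. By (ii), its lower value is the unique viscosity solution on $[t,\tau]$ with this terminal function. The restriction of $W^-$ is such a solution, which proves (iii).

Finally, $H^-\le H^+$, so $W^-$ is a subsolution of the upper equation. Under the hypothesis in (iv), $W^+$ is an $\varepsilon$-subsolution of the lower equation. Both inequalities follow from Theorem \ref{comp}.
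\end{proof}

Together with Proposition \ref{suff}(a), this gives the following improvement of \cite[Theorem 4.1]{LW}.

\begin{corollary}\label{cor}
Let $n=1$ and assume {\rm(H2.1)} and \eqref{mon}. Let $\Phi$ be nondecreasing, $b$ independent of $k$, and $f$ nondecreasing in $k$. Then, for every $T$ and every sufficiently large $L$, all conclusions of Theorem \ref{main} hold with $c=r=L/2$. In particular, $W^\pm$ is the only viscosity solution with terminal value $\Phi$ that is nondecreasing and $L$-Lipschitz in $x$, and $W^-=W^+$ under Isaacs' condition.
\end{corollary}

\begin{remark}
Take $n=d=1$, $U=V=[-1,1]$, any $a\ge(1+\|\rho\|^2)/2$, any nondecreasing Lipschitz $\Phi$, and
\[
b=v-ay,\qquad\sigma=u+\sin y-az,\qquad h=\rho(e)\sin(y+z+u)-k,\qquad f=x .
\]
The left side of \eqref{mon} is at most $-a(\hat y^2+\hat z^2)+|\hat y\hat z|+\|\rho\|^2(|\hat y|+|\hat z|)^2/4\le0$. The control $v$ enters $H^{u,v}$ only through the term $vD\varphi$, so Isaacs' condition holds. By Corollary \ref{cor} this game has a value on every time interval, however large $a$ is.
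\end{remark}

\begin{remark}\label{sharp}
Theorem \ref{main} fails without \eqref{ell}. Let $\lambda$ be a unit point mass, $b=\sigma=h=\Phi=0$, $U=[-1,1]$ and $f=u-\gamma k$. All other assumptions hold, and \eqref{ell} holds exactly when $\gamma\le1$. We have $J=\E_t\int_t^T\Gamma_su_sds$, where $\Gamma_s=e^{\gamma(s-t)}(1-\gamma)^{\mu((t,s]\times E)}$. For $\gamma>1$ this gives $W^-(t,x)=\int_0^{T-t}e^{2(\gamma-1)s}ds$. This function does not solve \eqref{pde}, which reads $\partial_tw+1=0$ here.
\end{remark}

\section{Appendix: Proof of Theorem \ref{wdpp}}

We first select almost optimal controls and strategies, by the pasting argument of \cite{BL}.

\begin{lemma}\label{sel}
Let $\tau<T$, $x\in\R^n$ and $\varepsilon>0$.

{\rm(i)} Let $A\in\F_\tau$. If two pairs of controls on $[\tau,T]$ agree on $A$, their costs $J(\tau,x;\cdot,\cdot)$ agree on $A$. If $u=u'$ on $A$ and $\beta\in\mathcal B_{\tau,T}$, then $\beta(u)=\beta(u')$ on $A$.

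{\rm(ii)} There is $\beta\in\mathcal B_{\tau,T}$ with $J(\tau,x;u,\beta(u))\le\Wu(\tau,x)+\varepsilon$ a.s. for all $u$.

{\rm(iii)} For each $\beta\in\mathcal B_{\tau,T}$ there is $u$ with $J(\tau,x;u,\beta(u))\ge\Wl(\tau,x)-\varepsilon$ a.s.
\end{lemma}

\begin{proof}
(i) Take the first solution on $A$ and the second on $A^c$. This solves the second system, so uniqueness gives the first claim. For the second claim use the stopping time equal to $T$ on $A$ and to $\tau$ on $A^c$.

(ii) The essential infimum defining $W^-$ is the infimum along some sequence $\beta_i$. Choose an $\F_\tau$-measurable partition $(A_i)$ such that $\esssup_uJ(\tau,x;u,\beta_i(u))\le W^-(\tau,x)+\varepsilon$ on $A_i$. By (i), $\beta=\sum_i\mathbf 1_{A_i}\beta_i$ has the required property.

(iii) The essential supremum over $u$ is at least $\Wl(\tau,x)$, and it is the supremum along some sequence $u_i$. Paste the $u_i$ in the same way and use both claims of (i).
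\end{proof}

\begin{proof}[Proof of Theorem \ref{wdpp}]
If $\tau=T$, the continuations below are omitted and $Y_T=\Phi(X_T)$ is used directly. So let $\tau<T$. Fix $\varepsilon>0$, a countable Borel partition $(O_i)$ of $\R^n$ into sets of diameter at most $\varepsilon$, and points $x_i\in O_i$. We write $u=u_1\oplus u_2$ for the splitting of a control at time $\tau$.

(1) \emph{The upper bound.} Choose $\beta_i\in\mathcal B_{\tau,T}$ by Lemma \ref{sel}(ii) at $x_i$. For $u=u_1\oplus u_2$, let $X^\varphi$ be the guide driven by $(u_1,\gamma(u_1))$. Put $A_i=\{X^\varphi_\tau\in O_i\}$ and
\[
\beta(u)=\gamma(u_1)\oplus\sum_i\mathbf 1_{A_i}\beta_i(u_2).
\]
Suppose that $u=u'$ on $[\![t,S]\!]$. By pathwise uniqueness for the forward SDE, the two guides agree up to $S\wedge\tau$. Thus the sets $A_i$ agree on $\{S>\tau\}$. Also $\beta_i(u_2)=\beta_i(u_2')$ on $[\![\tau,S\vee\tau]\!]$. Hence $\beta\in\mathcal B_{t,T}$.

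Let $(X,Y,Z,K)$ solve \eqref{sys} with $\zeta=x$ and controls $(u,\beta(u))$. By (H2.2)(iii) and Lemma \ref{sel}(i), on $A_i$ we have
\[
Y_\tau\le J(\tau,x_i;u_2,\beta_i(u_2))+r|X_\tau-x_i|\le\Wu(\tau,X^\varphi_\tau)+r|X_\tau-X^\varphi_\tau|+(1+2r)\varepsilon .
\]
Apply Lemma \ref{one} to this solution and to the $g$-solution of Lemma \ref{guide}. Here $\hat X_t=0$, $\hat g_s=L_s$ and $\xi=(\Wu-\varphi)^+(\tau,X^\varphi_\tau)+(1+2r)\varepsilon$. We obtain
\[
J(t,x;u,\beta(u))\le\varphi(t,x)+C\mathcal E^+(u_1,\gamma(u_1))+C\varepsilon .
\]
The essential supremum of the left side over $u$ is at least $W^-(t,x)$. Letting $\varepsilon\downarrow0$ gives the upper bound.

(2) \emph{The lower bound.} Fix $\beta\in\mathcal B_{t,T}$. By nonanticipativity,
$\beta(u_0\oplus u_2)=v_1\oplus\beta_2(u_2)$,
where $v_1$ does not depend on $u_2$ and $\beta_2\in\mathcal B_{\tau,T}$. Let $X^\varphi$ be the guide driven by $(u_0,v_1)$, and put $A_i=\{X^\varphi_\tau\in O_i\}$. Choose $u^i$ by Lemma \ref{sel}(iii) for $\beta_2$ and $x_i$, and set $u=u_0\oplus\sum_i\mathbf 1_{A_i}u^i$.

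On $A_i$, the solution with controls $(u,\beta(u))$ satisfies
\[
Y_\tau\ge J(\tau,x_i;u^i,\beta_2(u^i))-r|X_\tau-x_i|\ge\Wl(\tau,X^\varphi_\tau)-r|X_\tau-X^\varphi_\tau|-(1+2r)\varepsilon .
\]
Lemma \ref{one}, with the two processes interchanged, gives
\[
J(t,x;u,\beta(u))\ge\varphi(t,x)-C\esssup_{v\in\mathcal V_{t,\tau}}\mathcal E^-(u_0,v)-C\varepsilon .
\]
The right side does not depend on $\beta$, so it is a lower bound for $W^-(t,x)$. Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\end{document}
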